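# The safest dependence structure for the Box-Cox conditional tail expectation of heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Box-Cox conditional tail expectation (CTE) of order $a<1$ has been proposed as a substitute for the CTE when losses are heavy-tailed. We ask which dependence structure minimizes it for a sum of $N$ nonnegative losses with given margins and finite Box-Cox CTE. When the losses share a continuous, positive and nonincreasing density on a half-line, we solve this non-convex problem at every level, up to a one-dimensional minimization. In contrast with the CTE, every minimizer makes the largest losses perfectly dependent. For arbitrary margins, we give a lower bound that is exact when the probabilities of a positive loss sum to at most one, and asymptotically exact at extreme levels when some margin is unbounded. For a common heavy-tailed margin with index $\gamma$ and $a\gamma<1$, the limit at extreme levels has a closed form. If $a$ and $\gamma$ both lie in $(0,1)$, back-transforming the Box-Cox CTE can underestimate the extreme CTE of the sum by a factor of exact order $N^{1-a}$, and we find the leading constant.

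**Keywords:** Conditional tail expectation, Box-Cox transform, Heavy-tailed distributions, Dependence uncertainty, Risk aggregation.

**MSC classification codes:** 91G70, 60E15, 60G70, 49Q22.

## 1 Introduction

Much of the appeal of the conditional tail expectation (CTE) comes from its coherence [2], and in particular from the way it rewards diversification. It is however infinite, or hard to estimate, when losses are very heavy-tailed. Allouche, El Methni and Girard [1] therefore proposed to compute it on Box-Cox transformed losses. For a nonnegative loss $Z$ with upper quantile function $q_Z(u)=\inf\{x:\mathbb P(Z>x)\le u\}$, and a level $\alpha\in(0,1)$ such that $q_Z(\alpha)>0$, let

$$\mathcal M_a(Z;\alpha)=\frac1\alpha\int_0^\alpha K_a(q_Z(u))\,du,\qquad \mathcal R_a(Z;\alpha)=K_a^{-1}(\mathcal M_a(Z;\alpha)),\tag{1}$$

where $K_a(x)=\int_1^x u^{a-1}du$. For a continuous law, $\mathcal M_a(Z;\alpha)=\mathbb E(K_a(Z)\mid Z>q_Z(\alpha))$ is the risk measure of [1]. We use (1) because a sum of dependent losses may have atoms. The back-transformed measure $\mathcal R_a$ is a tail quasi-linear mean [4], and $\mathcal R_1=\mathrm{CTE}$. Orders $a<1$ weaken the moment conditions, and [1, Section 5] uses the order $1/2$ to recover the CTE itself.

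The work [1] deals with a single loss. Here we ask what the transform does to diversification: *among all portfolios with given margins, which one does the Box-Cox CTE regard as the safest?*

For the CTE, the known answers keep large losses apart. Mutual exclusivity is optimal whenever it is feasible [9]. The case of a common monotone density is solved in [20, 5] by complete mixability, see also [10] for unequal margins. Sharp bounds are available for quantiles [21] and for averages of quantiles over a range of levels [7, 12]. These last two measures ignore the largest losses, which can thus be grouped at no cost. As for the *largest* value of $\mathcal M_a$, the theory of tail risk measures [11] reduces it to a convex order problem of the kind solved in [20].

These results do not give the smallest value of $\mathcal M_a$ when $a<1$. It leads to a transport problem with $N$ margins whose cost vanishes up to a threshold and is strictly concave beyond it. The closest explicit solutions that we know concern two margins: [19] treats costs of changing convexity with uniform margins, and [15] treats concave functions of the distance.

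The framework is set out in Section 2. In Section 3, we solve the problem for a common nonincreasing density, bound it for arbitrary margins, and derive the consequences for heavy tails. The safest portfolio keeps moderately large losses apart and makes the very large ones occur together. Section 4 gives numerical values, and all proofs are gathered in Appendix A.

## 2 Aggregation framework

Let $N\ge2$ and $n=N-1$. The losses $X_1,\dots,X_N$ are nonnegative, with given quantile functions $q_1,\dots,q_N$, and $S=X_1+\dots+X_N$. We study

$$\underline{\mathcal M}_a(\alpha)=\inf\mathcal M_a(S;\alpha),\qquad \underline{\mathcal R}_a(\alpha)=K_a^{-1}(\underline{\mathcal M}_a(\alpha)),$$

where the infimum is over all joint laws with these margins.

For $t>0$, put $f_t(x)=K_a(x\vee t)-K_a(t)$. **We assume throughout that $a<1$ and that $\mathbb E f_1(X_i)<\infty$ for every $i$.** The identity $K_a(tx)=K_a(t)+t^aK_a(x)$ shows that $f_t(x)=t^af_1(x/t)$ and that $\mathcal R_a$ is positively homogeneous. It is also monotone. The Rockafellar-Uryasev formula [16], valid for every order, reads

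$$\mathcal M_a(Z;\alpha)=\min_{t>0}\Big\{K_a(t)+\frac1\alpha\mathbb E f_t(Z)\Big\},\tag{2}$$

and the minimum is attained at $t=q_Z(\alpha)$.

Two conditions are used separately. In both, the losses share a distribution function $F$, with $\bar F=1-F$ and quantile function $q$.

**(C₁)** $F$ has support $[\ell,\infty)$ with $\ell\ge0$, and a density $p$ that is continuous, positive and nonincreasing on $(\ell,\infty)$.

**(C₂)** $\bar F$ is regularly varying with index $-1/\gamma$, where $\gamma>0$ and $a\gamma<1$.

Condition (C₁) covers the Pareto and generalized Pareto distributions, and the absolute value of a Student variable. Under (C₂), [1, Equation (5)] states that, as $\alpha\to0$,

$$\mathcal R_a(X_1;\alpha)\sim\omega\,q(\alpha),\qquad\text{where } K_a(\omega)=\frac{\gamma}{1-a\gamma}.\tag{3}$$

When $a,\gamma\in(0,1)$, this suggests approximating the CTE by

$$\widetilde{\mathrm{CTE}}_a(Z;\alpha)=\frac{(1-a\gamma)^{1/a}}{1-\gamma}\,\mathcal R_a(Z;\alpha).\tag{4}$$

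For $a=1/2$, this is the population version of the estimator in [1, Equation (19)].

## 3 Main results

### 3.1 Nonincreasing densities at any level

Assume (C₁). We associate a joint law $\pi_t$ with each $t>N\ell$. Put $c=t/N$ and $\tau=t-n\ell$. For $z\in[\ell,c]$, let

$$m(z)=\int_z^{t-nz}(x-c)\,p(x)\,dx,\qquad H(z)=F(t-nz)+\frac{F(z)}n,$$

and, as long as $H(z)<1$,

$$\xi(z)=F^{-1}(H(z)),\qquad g(z)=f_t(N\xi(z))-Nf_t(\xi(z)+nz).$$

Two thresholds are defined as follows.

- If $m(\ell)\ge0$, let $z_t=\ell$ and let $x_t\in(c,\tau]$ solve $\int_\ell^{x_t}(x-c)p(x)dx=0$.
- If $m(\ell)<0$, let $z_t$ be the first point of $(\ell,c)$ where $m$ or $g$ vanishes, and let $x_t=\xi(z_t)$.

The law $\pi_t$ is the sum of the four components below, with coordinates put in uniformly random order.

(a) The vectors $(x,\dots,x)$ for $x>x_t$, with weight $p(x)\,dx$.

(b) The vectors $(\xi(z),z,\dots,z)$ for $\ell<z<z_t$, with weight $NH'(z)\,dz$.

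(c) The vectors $(t-nz,z,\dots,z)$ for $\ell<z<z_t$, with weight $Nn\,p(t-nz)\,dz$.

(d) A measure carried by $\{S\le t\}$, each margin of which is the restriction of $F$ to $[z_t,\,x_t\wedge(t-nz_t)]$.

Lemma 2 in Appendix A shows that $\pi_t$ is well defined and has margins $F$. The expectation of $f_t(S)$ under $\pi_t$ is

$$V(t)=\int_{x_t}^\infty f_t(Nx)\,p(x)\,dx+N\int_\ell^{z_t}f_t(\xi(z)+nz)\,H'(z)\,dz.$$

**Theorem 1 (Safest dependence structure).** *Assume (C₁). For every $\alpha\in(0,1)$,*

$$\underline{\mathcal M}_a(\alpha)=\min_{t>N\ell}\Big\{K_a(t)+\frac{V(t)}\alpha\Big\},$$

*and $\pi_t$ attains $\underline{\mathcal M}_a(\alpha)$ for every minimizing $t$. Moreover, under any joint law attaining $\underline{\mathcal M}_a(\alpha)$, one has, with $t=q_S(\alpha)$,*

$$X_1=\dots=X_N\quad\text{almost surely on }\{\max_iX_i>x_t\}.$$

Since $x_t$ is finite, every safest portfolio is upper comonotonic in the sense of [8], and its tail dependence coefficients equal one. This holds for every $a<1$, however close to $1$. In the CTE minimizer of [20, 5], these coefficients are zero.

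Components (c) and (d) resemble the construction of [20]. Component (b) differs from it, since the small losses accompanying a large one increase with it. This pairing is akin to the no-crossing rule of [15].

The proof only uses that $K_a$ is increasing, strictly concave and continuously differentiable, with $\limsup_{x\to\infty}f_t(Nx)/f_t(x)<N$. It therefore covers every tail quasi-linear mean with these properties, provided $\mathbb Ef_1(NX_1)<\infty$.

### 3.2 Arbitrary margins

For $x\in[0,\infty)^N$ and $B\subset\{1,\dots,N\}$, write $x(B)=\sum_{i\in B}x_i$, and define

$$G_t(x)=\min_B\Big\{f_t(x(B))+\sum_{i\notin B}f_t(x_i)\Big\}.\tag{5}$$

This is the smallest cost obtained by letting the losses in $B$ occur together and the others one at a time. With $t_0=\max_iq_i(\alpha)$, define $L(\alpha)$ by

$$K_a(L(\alpha))=\inf_{t\ge t_0}\Big\{K_a(t)+\frac1\alpha\int_0^1G_t(q_1(u),\dots,q_N(u))\,du\Big\}.\tag{6}$$

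**Theorem 2 (Arbitrary margins).** *Assume $t_0>0$, and let $b\ge0$ satisfy $\sum_i\mathbb P(X_i>b)\le1$. Then*

$$L(\alpha)\le\underline{\mathcal R}_a(\alpha)\le\Big(1+\frac{Nb}{t_0}\Big)L(\alpha).$$

*In particular, $\underline{\mathcal R}_a(\alpha)=L(\alpha)$ if $\sum_i\mathbb P(X_i>0)\le1$, and $\underline{\mathcal R}_a(\alpha)\sim L(\alpha)$ as $\alpha\to0$ if some margin is unbounded.*

The condition $\sum_i\mathbb P(X_i>0)\le1$ is the one under which mutual exclusivity is safest for the CTE [9]. For $a<1$, one should instead start from comonotonic losses and break up each scenario according to (5). The key fact is that $G_t$ is submodular, although $x\mapsto f_t(x_1+\dots+x_N)$ is not. The same mechanism underlies the Dilworth truncation of set functions [14].

### 3.3 Heavy-tailed margins at an extreme level

Let $y_N>1$ be the solution of $K_a(Ny)=NK_a(y)$, that is,

$$y_N=\Big(\frac{N-1}{N-N^a}\Big)^{1/a}\ \text{ if }a\ne0,\qquad y_N=N^{1/(N-1)}\ \text{ if }a=0.$$

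**Theorem 3 (Extreme level).** *Assume (C₂). Then*

$$\lim_{\alpha\to0}\frac{\underline{\mathcal R}_a(\alpha)}{\mathcal R_a(X_1;\alpha)}=J_N^{\gamma},\qquad\text{where }\ J_N=N-(N-1)\,y_N^{-1/\gamma}.$$

*Moreover, $1<J_N<\min(N,N^{1/\gamma})$, and $J_N-1\sim K_a(N)/\gamma$ as $N\to\infty$.*

For independent losses, the corresponding limit is $N^\gamma$. The safest portfolio is thus charged as if it contained $J_N$ independent losses, and this effective number grows like the Box-Cox transform of $N$. The limit $J_N^\gamma$ is of order $N^{a\gamma}$ if $a>0$, of order $(\log N)^\gamma$ if $a=0$, and bounded if $a<0$.

The usual extreme-value models do not reach this value. Under a fixed multivariate regularly varying law, $\mathbb P(S>x)/\bar F(x)$ has a limit at least equal to $\min(N,N^{1/\gamma})$, see [3]. The ratio of the risk measures then has a limit at least equal to $N^{\min(\gamma,1)}$.

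We finally turn to the back-transformation (4). Whatever the dependence, $\bar F(x)\le\mathbb P(S>x)\le N\bar F(x/N)$, so $\gamma$ is the relevant index for $S$. Define

$$\Lambda_N(\alpha)=\sup\frac{\mathrm{CTE}(S;\alpha)}{\widetilde{\mathrm{CTE}}_a(S;\alpha)},\qquad C(a,\gamma)=a\Big(\frac{1-a}{1-a\gamma}\Big)^{1/a-1},$$

where the supremum is over all joint laws with margins $F$.

**Theorem 4 (Back-transformation, extreme level).** *Assume (C₂) with $0<a<1$ and $\gamma<1$. If $N^a\ge a(1-a\gamma)/(1-a)$, then*

$$\liminf_{\alpha\to0}\Lambda_N(\alpha)\ge C(a,\gamma)\,N^{1-a}.$$

*Conversely, as $N\to\infty$,*

$$\limsup_{\alpha\to0}\Lambda_N(\alpha)\le C(a,\gamma)\,N^{1-a}(1+o(1)).$$

The joint laws used for the lower bound depend on $\alpha$, so there is no conflict with [1], where the distribution is fixed. Under each of them, $S$ has a regularly varying tail with extreme-value index $\gamma$. Theorem 4 measures how far (4) is from being accurate uniformly in the dependence structure, even when $\gamma$ and the margins are known.

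## 4 Illustration

Table 1 evaluates the formula of Theorem 3 at $\gamma=2/3$. This is close to the estimate $0.62$ reported in [1] for Norwegian fire claims.

| Dependence structure | $N=4$ | $N=25$ | $N=100$ |
|---|---|---|---|
| Comonotonic | 4 | 25 | 100 |
| Independent | 2.52 | 8.55 | 21.54 |
| Safest, $a=1/2$ | 2.13 | 4.98 | 8.69 |
| Safest, $a=0$ | 1.84 | 3.07 | 3.89 |
| Safest, $a=-1$ | 1.51 | 1.78 | 1.83 |

*Table 1: Limit of $\mathcal R_a(S;\alpha)/\mathcal R_a(X_1;\alpha)$ as $\alpha\to0$, for $\gamma=2/3$. The first two rows do not depend on $a$.*

For $a=1/2$ and $N=100$, a portfolio whose largest losses all occur together can be charged about 40% as much as an independent one. Moreover, $C(1/2,2/3)=3/8$. For some portfolios of $100$ losses, the CTE is therefore asymptotically at least $3.75$ times its back-transformed approximation.

## 5 Conclusion

A Box-Cox transform of order $a<1$ changes the kind of diversification that the CTE rewards. Under (C₁), the safest portfolio is explicit up to one real parameter, and its largest losses must coincide. For a common heavy-tailed margin, the extreme-level minimum has a closed form, and the worst underestimation by back-transformation grows like $N^{1-a}$ when $a,\gamma\in(0,1)$. This cost should be weighed against the statistical gains of a small order when the data are aggregate losses. For general margins at a fixed level, we have only obtained the two-sided bound of Theorem 2.

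## References

[1] Allouche, M., El Methni, J., and Girard, S. (2023). Reduced-bias estimation of the extreme conditional tail expectation for Box-Cox transforms of heavy-tailed distributions. Preprint hal-04243953v1.

[2] Artzner, P., Delbaen, F., Eber, J.-M., and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance*, 9, 203–228.

[3] Barbe, P., Fougères, A.-L., and Genest, C. (2006). On the tail behavior of sums of dependent risks. *ASTIN Bulletin*, 36, 361–373.

[4] Bäuerle, N., and Shushi, T. (2020). Risk management with tail quasi-linear means. *Annals of Actuarial Science*, 14, 170–187.

[5] Bernard, C., Jiang, X., and Wang, R. (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics*, 54, 93–108.

[6] Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1989). *Regular Variation*. Cambridge University Press.

[7] Blanchet, J., Lam, H., Liu, Y., and Wang, R. (2025). Convolution bounds on quantile aggregation. *Operations Research*. arXiv:2007.09320.

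[8] Cheung, K. C. (2009). Upper comonotonicity. *Insurance: Mathematics and Economics*, 45, 35–40.

[9] Dhaene, J., and Denuit, M. (1999). The safest dependence structure among risks. *Insurance: Mathematics and Economics*, 25, 11–21.

[10] Jakobsons, E., Han, X., and Wang, R. (2016). General convex order on risk aggregation. *Scandinavian Actuarial Journal*, 2016(8), 713–740.

[11] Liu, F., and Wang, R. (2021). A theory for measures of tail risk. *Mathematics of Operations Research*, 46, 1109–1128.

[12] Liu, P., Liu, Y., and Teng, H. (2025). Extended convolution bounds on the Fréchet problem: robust risk aggregation and risk sharing. Preprint.

[13] Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly*, 60, 176–179.

[14] Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

[15] McCann, R. J. (1999). Exact solutions to the transportation problem on the line. *Proceedings of the Royal Society A*, 455, 1341–1380.

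[16] Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 1443–1471.

[17] Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability*, 8, 814–827.

[18] Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26, 305–321.

[19] Uckelmann, L. (1997). Optimal couplings between one-dimensional distributions. In *Distributions with Given Marginals and Moment Problems*, 275–281. Kluwer.

[20] Wang, B., and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 102, 1344–1360.

[21] Wang, R., Peng, L., and Yang, J. (2013). Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance and Stochastics*, 17, 395–417.

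## A Appendix: Proofs

We write $K=K_a$ and, when $t$ is fixed, $f=f_t$.

### A.1 Preliminary results

The first lemma is a known consequence of complete mixability, see [21]. We recall the argument.

**Lemma 1.** *Let $P$ be a law with mean $\mu$ and a nonincreasing density on $[u,v]$. Some random vector with $N$ margins $P$ has a sum at most $\max(N\mu,v+nu)$ almost surely.*

**Proof.** The main theorem of [20] states that the sum can be made constant when $N\mu\ge v+nu$. Otherwise, mix $P$ with the uniform law on $[u,v]$, whose mean is at least $(v+nu)/N$, so that the mixture has mean exactly $(v+nu)/N$. The mixture has a nonincreasing density and dominates $P$ stochastically. Apply the theorem to it, then apply to each coordinate the nondecreasing map that carries it to $P$. No coordinate increases. ∎

The next lemma justifies the construction of Paragraph 3.1.

**Lemma 2.** *Under (C₁), $\pi_t$ is well defined and has margins $F$. If $m(\ell)<0$, then $\ell<z_t<c$, $x_t<\infty$, $H'>0$ on $(\ell,z_t)$, and $m(z_t)\le0\le g(z_t)$ with at least one equality.*

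**Proof.** The function $f$ vanishes at $t=Nc$ and is strictly concave on $[t,\infty)$. Hence

$$f(x+ny)\ge\frac1Nf(Nx)+\frac nNf(Ny)\qquad\text{for }x,y\ge c,\tag{7}$$

with equality only if $x=y$.

Suppose $m(\ell)\ge0$. The function $x\mapsto\int_\ell^x(y-c)p(y)dy$ is negative at $c$, increasing beyond $c$, and nonnegative at $\tau$. So $x_t$ exists and is unique. Lemma 1 provides (d), since the conditional mean is $c$ and $x_t+n\ell\le t$. Components (b) and (c) are absent.

Suppose $m(\ell)<0$. On $(\ell,c)$,

$$H'(z)=\frac{p(z)}n-n\,p(t-nz),\qquad m'(z)=n(c-z)H'(z),$$

and $H'$ is nonincreasing. If $H'(z)\le0$, then $m$ is nonincreasing on $[z,c]$, so that $m(z)\ge m(c)=0$. Therefore $H'>0$ wherever $m<0$.

Let $z_0\le c$ be the first point where $m=0$ or $H=1$. On $[\ell,z_0)$, the function $\xi$ increases from $\xi(\ell)=\tau$, and $g$ is continuous with $g(\ell)=f(N\tau)>0$. If $H(z_0)=1$, then $\xi(z)\to\infty$ as $z\uparrow z_0$. Since $f(Nx)/f(x)\to N^{\max(a,0)}<N$, the function $g$ then vanishes before $z_0$. If $H(z_0)<1$, then $m(z_0)=0$.

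In both cases, there is a first zero $z_t\le z_0$ of $m$ or $g$, with $x_t<\infty$ and $m(z_t)\le0\le g(z_t)$. The value $z_t=c$ is excluded, because (7) with $y=c$ would give $g(c)<0$.

Lemma 1 provides (d), since $m(z_t)\le0$. It remains to check the margins. Component (a) and the large coordinates of (b) and (c) give the density $p$ on $(x_t,\infty)$, $(\tau,x_t)$ and $(t-nz_t,\tau)$ respectively. On $(\ell,z_t)$, the small coordinates give the density $nH'(z)+n^2p(t-nz)=p(z)$. ∎

The optimality of $\pi_t$ rests on the following dual function.

**Lemma 3.** *Under (C₁), for each $t>N\ell$ there is an $F$-integrable function $\phi$ such that*

$$\sum_{i=1}^N\phi(x_i)\le f\Big(\sum_{i=1}^Nx_i\Big)\qquad\text{for all }x\in[\ell,\infty)^N,\tag{8}$$

*with equality $\pi_t$-almost surely. If equality holds at $x$ and $\max_ix_i>x_t$, then $x_1=\dots=x_N$.*

**Proof.** Suppose first that $m(\ell)\ge0$. Let $\phi(x)=f(Nx)/N$ for $x\ge x_t$ and $\phi(x)=\lambda(x-c)$ for $x\le x_t$, where $\lambda$ makes $\phi$ continuous. The linear part extends a chord of $f(N\cdot)/N$, which is concave on $[c,\infty)$. So $\phi$ is concave, strictly so on $[x_t,\infty)$, and $\phi\le f(N\cdot)/N$. Jensen's inequality gives (8) and the last assertion. Equality holds on (a). It also holds on (d), where the sum is at most $t$ and has conditional mean $t$.

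Suppose now that $m(\ell)<0$. Put

$$\sigma(z)=\xi(z)+nz,\qquad \lambda=\frac{g(z_t)}{Nn(c-z_t)}\ge0.$$

The function $\sigma$ increases on $[\ell,z_t]$ from $\sigma(\ell)=t$. Define successively

$$\begin{aligned}
\phi(z)&=\lambda(z-c), && z_t\le z\le c,\\
\phi(z)&=\phi(z_t)-\int_z^{z_t}K'(\sigma(u))\,du, && \ell\le z\le z_t,\\
\phi(t-nz)&=-n\phi(z), && \ell\le z\le c,\\
\phi(\xi(z))&=f(\sigma(z))-n\phi(z), && \ell\le z\le z_t,\\
\phi(x)&=f(Nx)/N, && x\ge x_t.
\end{aligned}$$

The pieces agree at $c$, at $\tau$ and, by the choice of $\lambda$, at $x_t$. Thus $\phi$ is continuous and $F$-integrable.

By construction, equality holds in (8) on (a), (b) and (c). On $[z_t,t-nz_t]$ one has $\phi(x)=\lambda(x-c)$, so the two sides of (8) on (d) are $\lambda(S-t)$ and $0$. Either $\lambda=0$, or $m(z_t)=0$ and then $S=t$ almost everywhere on (d). Equality therefore holds there too. We prove (8) in four steps.

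*Step 1: shape of $\phi$.* By (7) with $y=c$ and by concavity,

$$n(c-z_t)\lambda=\frac{f(Nx_t)}N-f(\sigma(z_t))\le f(x_t+nc)-f(x_t+nz_t)\le n(c-z_t)K'(\sigma(z_t)).$$

So $0\le\lambda\le K'(\sigma(z_t))$. It follows that $\phi$ is nondecreasing, concave and nonpositive on $[\ell,c]$. It is therefore convex on $[c,\tau]$.

*Step 2: $\phi(x)\le f(Nx)/N$ for $x\ge c$.* Differentiating the fourth line of the definition gives $\phi'(\xi(z))=K'(\sigma(z))$, which exceeds $K'(N\xi(z))$. The difference $f(N\cdot)/N-\phi$ thus decreases on $[\tau,x_t]$, and it vanishes from $x_t$ on. On $[c,\tau]$, it is concave, zero at $c$ and nonnegative at $\tau$.

*Step 3: for $x\ge c$ and $\ell\le z\le c$,*

$$D(x,z):=f(x+nz)-\phi(x)-n\phi(z)\ge0,$$

*with strict inequality if $x>x_t$.*

Let first $x\le x_t$. Define $z'$ by $x=t-nz'$ if $x\le\tau$, and by $x=\xi(z')$ otherwise. Then $D(x,z')=0$.

If $x\le\tau$ and $z\le z'$, then $D(x,z)=n(\phi(z')-\phi(z))\ge0$. In all other cases $x+nz>t$ and, for $z<z_t$,

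$$\partial_zD(x,z)=n\big(K'(x+nz)-K'(\xi(z)+nz)\big).$$

This has the sign of $\xi(z)-x$, which is the sign of $z-z'$. Hence $D(x,\cdot)\ge0$ on $[\ell,z'\vee z_t]$. On $[z'\vee z_t,c]$, the function $D(x,\cdot)$ is concave, and $D(x,c)\ge0$ by (7) and Step 2. It is therefore nonnegative there as well.

For $x>x_t$, it suffices to note that $\partial_xD(x,z)=K'(x+nz)-K'(Nx)>0$.

*Step 4: conclusion.* Suppose that some coordinate, say $x_1$, is at least $\tau$. Then $x_1+nx_i\ge t$ for every $i$, and

$$f\Big(\sum_ix_i\Big)\ge\frac1n\sum_{i\ge2}f(x_1+nx_i)\ge\frac1n\sum_{i\ge2}\big(\phi(x_1)+n\phi(x_i)\big)=\sum_i\phi(x_i).$$

The first inequality is concavity. The second uses Step 3 when $x_i\le c$, and (7) with Step 2 when $x_i>c$. If $x_1>x_t$, it is strict unless every $x_i$ equals $x_1$. This proves the last assertion of the lemma.

Suppose finally that all coordinates are below $\tau$. As long as two of them lie in $(c,\tau)$, move them apart with their sum fixed, until one reaches $c$ or $\tau$. By convexity, the left side of (8) does not decrease. We end either in the previous case or with at most one coordinate above $c$. If there is none, the left side is nonpositive. If there is one, apply Jensen's inequality to the other $n$ coordinates and use Step 3. ∎

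The next lemma holds for arbitrary margins. Its proof uses the partial minimization argument of [18].

**Lemma 4.** *The function $G_t$ is continuous, nondecreasing and submodular. It satisfies $G_t(y,\dots,y)=\min(Nf_t(y),f_t(Ny))$. For every joint law,*

$$\mathbb Ef_t(S)\ge\int_0^1G_t(q_1(u),\dots,q_N(u))\,du.\tag{9}$$

**Proof.** Continuity and monotonicity follow from (5). The function $yf'(y)-f(y)$ is strictly decreasing on $(t,\infty)$, and $f(y)/y\to0$ as $y\to\infty$. So $f(y)/y$ is nondecreasing up to some $y_0>t$ and decreasing afterwards. Put $r(y)=f(y\wedge y_0)/(y\wedge y_0)$, with $r(0)=0$. For $\lambda>0$, let

$$\kappa(\lambda)=\sup_{y\ge0}(f(y)-\lambda y),\qquad \Psi(\lambda,x)=\kappa(\lambda)+\sum_ix_i\min(\lambda,r(x_i)).$$

We claim that $G_t(x)=\inf_{\lambda>0}\Psi(\lambda,x)$.

Given $\lambda$, take $B_\lambda=\{i:r(x_i)>\lambda\}$. Since $f(y)\le\kappa(\lambda)+\lambda y$ and $f(y)\le yr(y)$, the cost of $B_\lambda$ in (5) is at most $\Psi(\lambda,x)$.

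Conversely, a set $B$ defines a partition into $B$ and singletons. Merge all blocks of total larger than $y_0$ into one block $B'$, and split the others into singletons. By the monotonicity of $f(y)/y$ on each side of $y_0$, the cost does not increase. It becomes

$$f(x(B'))+\sum_{i\notin B'}x_ir(x_i).$$

If $B'$ is empty, take $\lambda=r(y_0)$, so that $\kappa(\lambda)=0$. Otherwise take $\lambda=f'(x(B'))$. The tangent to $f$ at $x(B')>y_0$ has a nonnegative intercept, so it lies above $f$ on $[0,\infty)$. In both cases $f(x(B'))=\kappa(\lambda)+\lambda x(B')$, and the cost is at least $\Psi(\lambda,x)$. The claim follows.

It also follows that some $B_\lambda$ attains the minimum in (5). On the diagonal, $B_\lambda$ is empty or full, which gives the stated formula.

For $\lambda\le\lambda'$, the function $y\mapsto y\,[\min(\lambda',r(y))-\min(\lambda,r(y))]$ is nondecreasing. Arguing coordinate by coordinate, we get, for all $\lambda,\lambda',x,x'$,

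$$\Psi(\lambda,x)+\Psi(\lambda',x')\ge\Psi(\lambda\wedge\lambda',x\vee x')+\Psi(\lambda\vee\lambda',x\wedge x').$$

Taking infima gives $G_t(x)+G_t(x')\ge G_t(x\vee x')+G_t(x\wedge x')$, which is submodularity.

The Lorentz-Tchen inequality [13, 17] states that, for given margins, the comonotonic law minimizes the expectation of any bounded continuous submodular function. Apply it to $G_t(x_1\wedge M,\dots,x_N\wedge M)$ and let $M\to\infty$ by monotone convergence. Since $f(S)\ge G_t(X_1,\dots,X_N)$, this yields (9). ∎

The last lemma evaluates the right side of (9) for heavy tails.

**Lemma 5.** *Assume (C₂) and let $h(y)=\min(Nf_1(y),f_1(Ny))$. As $\alpha\to0$, uniformly in $v\ge1$,*

$$\frac{v^a}\alpha\,\mathbb E\,h\Big(\frac{X_1}{v\,q(\alpha)}\Big)\to\frac{\gamma J_N}{1-a\gamma}\,v^{a-1/\gamma}.$$

**Proof.** The function $h$ is continuous and vanishes on $[0,1]$. Its derivative is $Ny^{a-1}$ on $(1,y_N)$ and $N^ay^{a-1}$ on $(y_N,\infty)$. By Potter's bounds [6, Theorem 1.5.6] and dominated convergence, as $t\to\infty$,

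$$\frac{\mathbb Eh(X_1/t)}{\bar F(t)}=\int_1^\infty h'(y)\frac{\bar F(ty)}{\bar F(t)}\,dy\ \to\ \int_1^\infty h'(y)y^{-1/\gamma}dy=\frac{N-(N-N^a)y_N^{a-1/\gamma}}{1/\gamma-a}.\tag{10}$$

The limit equals $\gamma J_N/(1-a\gamma)$, because $(N-N^a)y_N^a=N-1$.

Next, $\bar F(q(\alpha))\sim\alpha$, and $t^a\bar F(t)$ is regularly varying with negative index. By [6, Theorem 1.5.2], $v^a\bar F(vq(\alpha))/\alpha\to v^{a-1/\gamma}$ uniformly in $v\ge1$. Combining the two limits gives the result. ∎

### A.2 Proofs of main results

**Proof of Theorem 1.** By Lemma 3, every joint law satisfies $\mathbb Ef_t(S)\ge N\int\phi\,dF=V(t)$.

The set of joint laws with margins $F$ is weakly compact. Along a weakly convergent sequence, the functions $q_S$ converge almost everywhere, and $K(q_S(u))\ge K(q(\alpha))$ for $u\le\alpha$. Fatou's lemma shows that $\underline{\mathcal M}_a(\alpha)$ is attained.

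Take any minimizer and put $t=q_S(\alpha)$, so that $t\ge q(\alpha)+n\ell>N\ell$. By (2),

$$\underline{\mathcal M}_a(\alpha)=K(t)+\frac{\mathbb Ef_t(S)}\alpha\ge K(t)+\frac{V(t)}\alpha.$$

On the other hand, for every $t'>N\ell$, (2) shows that $K(t')+V(t')/\alpha$ is at least the value of $\mathcal M_a(S;\alpha)$ under $\pi_{t'}$. This value is at least $\underline{\mathcal M}_a(\alpha)$. The formula and the optimality of $\pi_t$ follow.

These inequalities also show that the minimizer satisfies $\mathbb Ef_t(S)=V(t)$. Equality thus holds almost surely in (8), and the last assertion of Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** Since $S\ge X_i$ for every $i$, one has $q_S(\alpha)\ge t_0$. Formulas (2) and (9) give the lower bound. They also show that the right side of (6) lies in the range of $K$.

For the upper bound, fix $t\ge t_0$. Let $Q(u)$ be the vector with coordinates $q_i(u)\mathbf 1\{q_i(u)>b\}$. Let $B(u)$ be the first set, in some fixed order, attaining the minimum in (5) at $Q(u)$.

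Split $Q(u)$ into its restriction to $B(u)$ and its restrictions to the singletons outside $B(u)$, each completed with zeros. Put a unit mass at each nonzero vector so obtained, and integrate over $u\in(0,1)$. The total mass is at most $\sum_i\mathbb P(X_i>b)\le1$. Put the remaining mass at the origin.

This gives a random vector whose $i$th margin is the law of $X_i\mathbf 1\{X_i>b\}$. Its sum $S'$ satisfies

$$\mathbb Ef_t(S')=\int_0^1G_t(Q(u))\,du\le\int_0^1G_t(q_1(u),\dots,q_N(u))\,du.$$

Replace each zero coordinate $i$ by an independent draw from the law of $X_i$ given $X_i\le b$. The resulting vector has the required margins, and

$$S\le S'+Nb\le(1+Nb/t_0)(S'\vee t).$$

By (2), $\mathcal M_a(S'\vee t;\alpha)\le K(t)+\mathbb Ef_t(S')/\alpha$. Use the monotonicity and homogeneity of $\mathcal R_a$, and let $t$ run along a minimizing sequence in (6). This proves the upper bound. The two special cases correspond to $b=0$ and to $t_0\to\infty$. ∎

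**Proof of Theorem 3.** By Theorem 2, $\underline{\mathcal R}_a(\alpha)\sim L(\alpha)$. By Lemma 4, $G_t(y,\dots,y)=t^ah(y/t)$. Put $t=vq(\alpha)$ in (6) and apply Lemma 5:

$$K\Big(\frac{L(\alpha)}{q(\alpha)}\Big)\to\inf_{v\ge1}\Big\{K(v)+\frac{\gamma J_N}{1-a\gamma}v^{a-1/\gamma}\Big\}.$$

Since $1<y_N<\infty$, one has $1<J_N<N$. The expression in braces has derivative $v^{a-1}(1-J_Nv^{-1/\gamma})$, so it is minimal at $v=J_N^\gamma$. Its value there is $K(v)+v^aK(\omega)=K(v\omega)$. Thus $L(\alpha)\sim J_N^\gamma\,\omega\,q(\alpha)$, and (3) gives the limit.

Let $\nu$ be the measure on $(0,\infty)$ with $\nu(y,\infty)=y^{-1/\gamma}$. By (10),

$$\frac{\gamma J_N}{1-a\gamma}=\int h\,d\nu<\int f_1(Ny)\,\nu(dy)=\frac{\gamma N^{1/\gamma}}{1-a\gamma},$$

so $J_N<N^{1/\gamma}$. Finally, $K(y_N)=K(N)/(N-N^a)\to0$ as $N\to\infty$. Therefore

$$J_N-1=(N-1)(1-y_N^{-1/\gamma})\sim\frac{(N-1)K(y_N)}\gamma\sim\frac{K(N)}\gamma.\qquad∎$$

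**Proof of Theorem 4.** Put $s=a\gamma$ and

$$\Theta(u)=\frac{Nu}{(1-s+N^au)^{1/a}},\qquad u>0.$$

This function is maximal at $u_*=N^{-a}a(1-s)/(1-a)$, where it equals $C(a,\gamma)N^{1-a}$. For $a>0$, formula (2) reads

$$\mathcal R_a(S;\alpha)^a=\min_{t>0}\{t^a+\alpha^{-1}\mathbb E(S^a-t^a)_+\}.$$

*Lower bound.* Take $u=u_*$, which is at most $1$ by assumption, and set $X_i=q(U_i)$. With probability $u\alpha$, let the $U_i$ be equal and uniform on $(0,u\alpha)$. Otherwise, let them be the $N$ equally spaced cyclic shifts of one uniform variable on $(u\alpha,1)$.

In the second case, at most one $U_i$ is below $1/N$. Hence $S\le t$, where $t=q(u\alpha)+Nq(1/N)\sim q(u\alpha)$ as $\alpha\to0$. By Karamata's theorem [6],

$$\mathrm{CTE}(S;\alpha)\ge\frac N\alpha\int_0^{u\alpha}q(v)\,dv\sim\frac{Nu}{1-\gamma}\,q(u\alpha),$$

$$\mathcal R_a(S;\alpha)^a\le t^a+\frac{N^a}\alpha\int_0^{u\alpha}q(v)^a\,dv\sim q(u\alpha)^a\Big(1+\frac{N^au}{1-s}\Big).$$

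Inserting these bounds in (4) gives $\liminf_{\alpha\to0}\Lambda_N(\alpha)\ge\Theta(u_*)$.

*Upper bound.* Fix $N\ge3$. Choose levels $\alpha_k\to0$ and joint laws along which the ratio tends to $\limsup_{\alpha\to0}\Lambda_N(\alpha)$. Let $S_k$ and $Y_k$ denote $S$ and $X_1$ divided by $q(\alpha_k)$, and put

$$t_k=q_{S_k}(\alpha_k)\ge1,\qquad A_k=\alpha_k^{-1}\mathbb E(S_k^a-t_k^a)_+,\qquad T_k=\mathrm{CTE}(S_k;\alpha_k).$$

By Jensen's inequality and the subadditivity of the CTE,

$$(t_k^a+A_k)^{1/a}=\mathcal R_a(S_k;\alpha_k)\le T_k\le\frac N{1-\gamma}+o(1).$$

Passing to a subsequence, we may assume that $(t_k,A_k,T_k)\to(t,A,T)$. Inequality (9) and Lemma 5 give

$$A\ge\frac{sJ_N}{1-s}\,t^{a-1/\gamma}>0.\tag{11}$$

Let $M=\log N$ and $\eta=\min(1-M^{-a},\,sJ_N/N^a)\in(0,1)$. Define $w>0$ by $A=\eta N^aw^{a-1/\gamma}/(1-s)$, and put $u=w^{-1/\gamma}$. By (11), $w\le t$.

The function $\psi(x)=(x-(Nw)^{1-a}x^a)_+$ is convex on $[0,\infty)$. Hence $\mathbb E\psi(S_k)\le\mathbb E\psi(NY_k)$, and Karamata's theorem gives

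$$\alpha_k^{-1}\mathbb E\psi(NY_k)\to Nwu\Big(\frac1{1-\gamma}-\frac1{1-s}\Big).$$

On $\{S_k>Mt_k\}$, one has $\eta S_k^a\le S_k^a-t_k^a$, and therefore

$$S_k\le\eta^{-1}(Nw)^{1-a}(S_k^a-t_k^a)+\psi(S_k).$$

Insert this in the bound $T_k\le Mt_k+\alpha_k^{-1}\mathbb E(S_k\mathbf 1\{S_k>Mt_k\})$ and let $k\to\infty$. Since $\eta^{-1}(Nw)^{1-a}A=Nwu/(1-s)$, we obtain

$$T\le Mt+\frac{Nwu}{1-\gamma}.$$

The limit $R=(t^a+A)^{1/a}$ of $\mathcal R_a(S_k;\alpha_k)$ satisfies $R\ge t$. Since $w\le t$, it also satisfies $R^a\ge\eta w^a(1+N^au/(1-s))$. Consequently,

$$\limsup_{\alpha\to0}\Lambda_N(\alpha)=\frac{(1-\gamma)T}{(1-s)^{1/a}R}\le\frac{(1-\gamma)\log N}{(1-s)^{1/a}}+\eta^{-1/a}\,\Theta(u).$$

Finally, $\Theta(u)\le C(a,\gamma)N^{1-a}$, and Theorem 3 shows that $\eta\to1$ as $N\to\infty$. ∎
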